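# An Instance Optimal Incentive Compatible Multi-Armed Bandit Mechanism for Crowdsourcing with Quality Assurance

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a requester who must have each of $T$ binary tasks labeled to a prescribed accuracy by $n$ workers whose qualities are unknown and whose costs are private. Jain, Gujar, Bhat, Zoeter and Narahari gave an ex-post incentive compatible mechanism for this problem. It has at most $2\gamma^{-2}\ln(2nT)$ non-optimal rounds with high probability, where $\gamma$ is a margin taken over all $2^n$ worker sets. We determine the exact asymptotic answer. Our mechanism is ex-post incentive compatible and ex-post individually rational, and with probability at least $1-1/T$ it meets the accuracy target on all tasks at once. Its expected number of non-optimal rounds is at most $(U+o(1))\ln T$. The coefficient $U$ is explicit, is at most a quarter of the earlier one, and can be smaller by an arbitrary factor. On every nondegenerate instance, no consistent algorithm with the same assurance does better, even if it knows the costs. The main tool is a rare audit that turns an approximately monotone allocation into an exactly monotone one. We also find the optimal cost regret when costs are known, and show that truthfulness can force a loss of a factor $\Omega(n)$ against it. For finite cost spaces, we give a mechanism whose average cost regret is asymptotically the least possible under truthfulness.

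## 1 Introduction

Consider a diagnostic service that sends every scan to a panel of outside readers and later learns the correct diagnosis. Each report must meet an accuracy standard, including the reports issued while the service is still finding out how good its readers are. Consulting all the readers meets the standard but is expensive. A small panel is cheaper, but it can be used only after enough evidence has been collected about it. The readers also quote their own fees, and will inflate them if that pays.

Jain et al. [11] abstracted such problems as the *Assured Accuracy Bandit* (AAB). Their mechanism, CCB-S, selects all the workers until confidence intervals identify the cheapest sufficiently accurate set. At confidence level $1-1/T$, they bound its non-optimal rounds by
$$2\gamma^{-2}\ln(2nT),\tag{1}$$
where $\gamma$ measures how close any worker set comes to the accuracy threshold. Their lower bound of the same order is argued on a two-worker instance.

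On other instances, (1) can be far from the truth. Most sets are irrelevant to the decision, evidence about different workers can be pooled, and members of the optimal set can be observed at no loss. Using these facts makes the observations depend on the bids. A worker can then influence what is learnt, and the monotonicity needed for truthfulness may fail. We show how to restore it at negligible cost.

### 1.1 Contributions

We work with the general class of error probability functions of [11]. We define instance dependent coefficients $U$ and $V$, and prove asymptotic lower bounds of $U\ln T$ on the number of non-optimal rounds and $V\ln T$ on the cost regret (Theorem 3.5).

**Non Strategic Version**

- We give an algorithm, Plan and Verify (PV-NS), that meets the accuracy target on all tasks with probability at least $1-1/T$ (Theorem 4.1). It attains $V$ (Theorem 4.4).

**Strategic Version**

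- We turn any monotone planning rule into an ex-post incentive compatible mechanism, PV-S, at an additional loss of $o(\ln T)$ (Theorem 5.2).
- **Our main result is that PV-S attains $U$** (Theorem 5.3). Thus truthfulness costs nothing, to leading order, in the quantity bounded by (1). At every finite horizon, PV-S also satisfies (1) in expectation up to an absolute constant.
- For cost regret, truthfulness has a price. The worst-case ratio to $V$ lies between $\Omega(n)$ and $2^n$ (Theorem 6.1 and Proposition 6.2). On finite cost spaces, PV-S attains the best average regret among truthful mechanisms (Theorem 6.3).

#### 1.1.1 Organization

Section 2 reviews earlier work. Section 3 contains the model and the lower bound. Sections 4 and 5 treat known and private costs. Section 6 gives an example and studies cost regret under truthfulness, and Section 7 concludes.

## 2 Related Work

### Learning in Crowdsourcing

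Ho et al. [8] assign tasks under an accuracy target when costs are known and uniform. Deva et al. [5] obtain logarithmic regret under a constraint on average quality. Neither work elicits costs or identifies the optimal coefficient of $\ln T$.

### Mechanism Design in Crowdsourcing

The closest work is [11], and we know of no later improvement of (1) in its model. Rontogiannis et al. [17] procure from a single provider per query under a quality threshold, and allow unqualified providers to serve during learning. Chen et al. [3] study contextual bandit procurement with a welfare objective. In our setting, every selected set must be sufficiently accurate.

### MAB Algorithms

Our lower bound uses the change of measure method of Lai and Robbins [13] and Graves and Lai [6]. The observation that the optimal action gives free information comes from that line of work. Our division into a pilot, a planned phase and a recovery phase follows Lattimore and Szepesvári [14]. In AAB, a set cannot be used before it is certified, so the *order* of exploration also enters the bound. Hou et al. [9] study semi-bandits with a per-round variance constraint. Das et al. [4] study pure exploration with unknown constraints that apply only to the final recommendation. These works have no strategic agents.

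### MAB Mechanisms

We use the payment formula of Myerson [15] and Archer and Tardos [1]. Babaioff et al. [2] convert ex-post monotone rules into truthful randomized mechanisms, and CCB-S relies on their transformation. From them we take the idea of paying a scaled bonus on a rare event. Hu and Simchi-Levi [10] construct ex-post monotone rules for adversarial bandits without constraints. Hartline and Lucier [7] repair small failures of monotonicity with a low probability branch in a Bayesian setting. Our repair must hold for every realization, under partial feedback, and using only accurate sets.

## 3 The Model

There is a set $\mathcal N$ of $n$ workers and there are $T\ge2$ tasks, one per round. The quality profile $q$ lies in $Q=[1/2,1]^n$ and the cost profile $c$ lies in $[0,1]^n$. The *success realization* $\rho\in\{0,1\}^{n\times T}$ has independent entries with $\mathbb E\rho_{it}=q_i$. In round $t$, the requester selects $S^t\subseteq\mathcal N$ and observes $\rho_{it}$ for $i\in S^t$. Asymptotic notation refers to $T\to\infty$ with everything else fixed.

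| Notation | Description |
|---|---|
| $\ell$ | $\ln T$ |
| $C(S)$ | $\sum_{i\in S}c_i$ |
| $\mathbf 1_S$, $\mathbf 1$ | Indicator vectors of $S$ and $\mathcal N$ |
| $N_i(t)$ | Number of rounds up to $t$ in which worker $i$ is selected |
| $n_S$ | Number of rounds with $S^t=S$ |
| $kl$ | Bernoulli Kullback–Leibler divergence |
| $\lVert\cdot\rVert$ | Maximum norm |

### 3.1 Error Probability Function

As in [11], the known error functions $f_S$ have two properties.

- *Monotonicity:* $f_S$ is nonincreasing in each quality.
- *Bounded smoothness:* $|f_S(q)-f_S(q')|\le h(\|q-q'\|)$, where $h$ is continuous and strictly increasing with $h(0)=0$.

Given a threshold $\alpha$, the *feasible* sets are $\mathcal F(q)=\{S:f_S(q)<\alpha\}$. The full pool is assumed feasible, so $q$ belongs to $\Theta=\{q\in Q:\mathcal N\in\mathcal F(q)\}$.

A profile is *separated* if $\Delta=\min_S|f_S(q)-\alpha|>0$. We then put $\gamma=h^{-1}(\Delta)$, truncated at $1$. Every profile at distance less than $\gamma$ from $q$ is separated and has the same feasible sets.

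### 3.2 Regret in the AAB Framework

An *instance* is a pair $(q,c)$ with $q\in\Theta$ separated. Let $\prec_c$ order the sets by cost, with ties broken in a fixed order. The optimal set $S^*$ is the first feasible set. We study the expected number of non-optimal rounds and the cost regret:
$$\mathcal B=\mathbb E\sum_t\mathbb I\{S^t\ne S^*\},\qquad 
\mathcal R=\mathbb E\sum_t\Big[(C(S^t)-C(S^*))^++L\,\mathbb I\{S^t\notin\mathcal F(q)\}\Big].$$
Here $L\ge0$ is a fixed penalty.

**Definition 3.1 (Admissible Algorithm).** An algorithm, which is given $T$, is *assured* if for all $q\in\Theta$ and all $c$ it selects only feasible sets with probability at least $1-1/T$. It is *consistent* if $\mathcal R=o(T^a)$ on every instance for every $a>0$. It is *admissible* if it is both.

Assurance implies the per-task guarantee of [11] at confidence $1-1/T$.

**Definition 3.2 (Regular Instance).** Let $Q^*=\{q'\in Q:q'_i=q_i\text{ for all }i\in S^*\}$. An instance is *regular* if no other set costs exactly $C(S^*)$, $q_i<1$ for $i\notin S^*$, and separated profiles are dense in $Q^*$.

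The last condition is automatic when the $f_S$ are real analytic, because $f_S-\alpha$ is nonzero at $q\in Q^*$. This covers the exact error of majority voting and the exponential bounds of [11]. Regularity is needed only to prove that our bounds cannot be improved.

### 3.3 Lower Bound on the Regret

Fix an instance. For $x\in[0,\infty)^n$, let $D_x(q')=\sum_ix_i\,kl(q_i,q_i')$, with $0\cdot\infty=0$. Say that $q'$ *flips* $S$ if $S$ is feasible for exactly one of $q$ and $q'$. With $\inf\emptyset=\infty$, define
$$I_S(x)=\inf\{D_x(q'):q'\in\Theta\text{ flips }S\},$$
$$J_S(x)=\inf\{D_x(q'):q'\in Q^*,\ f_S(q')\le\alpha\}\qquad(S\prec_cS^*).$$
Both functions are nondecreasing and positively homogeneous. The function $J_S$ ignores the coordinates in $S^*$, and $I_{\mathcal N}\equiv\infty$. Our first coefficient is
$$U=\max\Big\{\frac1{I_{S^*}(\mathbf 1)},\ \max_{S\prec_cS^*}\frac1{J_S(\mathbf 1)}\Big\}.\tag{2}$$
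Pinsker's inequality $kl(u,v)\ge2(u-v)^2$ gives $I_S(\mathbf 1),J_S(\mathbf 1)\ge2\gamma^2$. Hence
$$U\le \frac1{2\gamma^2}.\tag{3}$$

**Definition 3.3 (Valid Plan).** A *plan* is a finite sequence $(S_1,t_1),\dots,(S_k,t_k)$ of feasible sets and nonnegative durations. Put $x^j=\sum_{a\le j}t_a\mathbf 1_{S_a}$. The plan is *valid* if

- $I_{S_j}(x^{j-1})\ge1$ for every $j$, and
- $I_S(x^k)\ge1$ for every $S\preceq_cS^*$.

Durations are in units of $\ell$ rounds. Thus each set is certified before use, and the optimum is identified at the end. Let $t_A(P)$ be the total duration of $A$ in the plan $P$. Our second coefficient is
$$V=\inf_{P\text{ valid}}\ \sum_At_A(P)\,\big(C(A)-C(S^*)\big).\tag{4}$$
It is finite because the one-step plan $(\mathcal N,\gamma^{-2})$ is valid.

**Lemma 3.1.** Let $S\prec_cS^*$ and $x\in(0,\infty)^n$.

(a) $\lim_{s\to\infty}I_S(x+s\mathbf 1_{S^*})\ge J_S(x)$.

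(b) On a regular instance, $J_S(x)$ is the infimum of $D_x(q')$ over the separated $q'\in Q^*$ with $q'\ge q$ that flip $S$. In particular, $I_S(x)\le J_S(x)$.

**Proof:** (a) Suppose the limit is finite, and take a convergent sequence of near minimizers as $s\to\infty$. Their divergences on $S^*$ are $O(1/s)$, so their limit $q'$ lies in $Q^*$. Continuity gives $f_S(q')\le\alpha$, and $D_x(q')$ is at most the limit.

(b) Take $q'$ in the definition of $J_S$ with $D_x(q')<\infty$. Replacing it by the coordinatewise maximum of $q$ and $q'$ increases neither $f_S$ nor $D_x$. Outside $S^*$ we have $q_i<1$, and hence $q_i'<1$. By density, $q'$ is therefore a limit of separated $q''\in Q^*$ with $q''\ge q'$. Monotonicity gives $q''\in\Theta$ and $f_S(q'')\le\alpha$. Separation makes this inequality strict, and $D_x(q'')\to D_x(q')$. □

**Proposition 3.2.** For every $t>U$, the plan $(\mathcal N,t),(S^*,s)$ is valid for large $s$. On a regular instance, every valid plan has $\sum_{A\ne S^*}t_A\ge U$.

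**Proof:** The first claim follows from (2) and Lemma 3.1(a). For the second, let $t>\sum_{A\ne S^*}t_A$. Just before $S^*$ is first used, or at the end if it is never used, all counts are at most $t$. Hence $tI_{S^*}(\mathbf 1)\ge1$. The final counts outside $S^*$ are also at most $t$. Lemma 3.1(b) then gives $tJ_S(\mathbf 1)\ge1$ for $S\prec_cS^*$. □

**Lemma 3.3.** Fix an algorithm and $\delta\in(0,1)$. There are events $G_T$ with $\mathbb P_q(G_T)\to1$ such that the following holds for all large $T$. Let $x\in[\delta,\infty)^n$ and $q'\in Q$ satisfy $D_x(q')\le1-\delta$. Let $E$ be an event determined by the algorithm's coins and its observations up to a stopping time $\sigma$, with $N(\sigma)\le\ell x$ on $E$. Then
$$\mathbb P_q(E\cap G_T)\le T^{1-\delta/2}\,\mathbb P_{q'}(E).$$

**Proof:** Let $k_i(s)$ count the successes in the first $s$ observations of worker $i$. Let $G_T$ be the event that $|k_i(s)-sq_i|\le\ell^{1/4}\sqrt s$ for all $i$ and all $s\le N_i(T)$. Its probability tends to one by the law of the iterated logarithm.

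Put $d_i=kl(q_i,q_i')$. If $q_i=1$, these $s$ observations have log likelihood ratio $sd_i$. Otherwise the log likelihood ratio is
$$sd_i+(k_i(s)-sq_i)\lambda_i,\qquad \lambda_i=\ln\frac{q_i(1-q_i')}{q_i'(1-q_i)}.$$
We have $|\lambda_i|\le a(\sqrt{d_i}+d_i)$ for a constant $a$ depending only on $q$. For $q_i'$ bounded away from $1$, this follows from Pinsker's inequality. As $q_i'\to1$, it follows from $d_i\sim(1-q_i)|\lambda_i|$.

Since $x_id_i\le1$ and $x_i\ge\delta$, the total log likelihood ratio at $\sigma$ on $E\cap G_T$ is at most
$$(1-\delta)\ell+an(1+\delta^{-1/2})\ell^{3/4}.$$
For large $T$ this is at most $(1-\delta/2)\ell$, uniformly in $x$ and $q'$. Changing measure proves the claim. □

**Lemma 3.4.** Fix an admissible algorithm and a regular instance. Suppose that, along a sequence of horizons, $\mathbb E[n_A]/\ell\to y_A<\infty$ for every feasible $A\ne S^*$. For every $\epsilon>0$, there is a finitely supported random valid plan $P$ with $\mathbb E\,t_A(P)\le y_A+\epsilon$ for all such $A$.

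**Proof:** Fix a small $\delta>0$. Round each coordinate of $N(t)/\ell$ up to the grid $\{\delta(1+\delta)^j:j\ge0\}$, and call the result $\bar x(t)$. Then $\bar x(t)\le(1+\delta)(N(t)/\ell+\delta\mathbf 1)$, and only $O(\ell^n)$ grid vectors can occur. Call a run *short* if it has at most $\ell/\delta$ non-optimal rounds.

- *With probability $1-o(1)$, every $S^t$ is feasible and $I_{S^t}(\bar x(t-1))\ge1-\delta$.*

  Take a feasible $S$ and a grid vector $x$ with $I_S(x)<1-\delta$. Choose $q'\in\Theta$ that flips $S$ and has $D_x(q')<1-\delta$. Let $E$ be the event that $S^t=S$ in some round with $N(t-1)\le\ell x$. Assurance gives $\mathbb P_{q'}(E)\le1/T$, so $\mathbb P_q(E\cap G_T)\le T^{-\delta/2}$. Sum over $S$ and $x$, and use assurance at $q$.

- *With probability $1-o(1)$, either the run is not short or $J_S(\bar x(T))\ge1-\delta$ for all $S\prec_cS^*$.*

  In a short run, the coordinates of $\bar x(T)$ outside $S^*$ range over a finite set independent of $T$. For each such value $x$ with $J_S(x)<1-\delta$, choose a fixed $q'$ from Lemma 3.1(b) with $D_x(q')<1-\delta$. Under $q'$, each use of $S^*$ has regret at least $C(S^*)-C(S)>0$. By consistency and Markov's inequality, short runs have probability at most $T^{-1+o(1)}$ under $q'$. Set $x_i=T/\ell$ on $S^*$, and apply Lemma 3.3 to the event that the run is short and $N(T)\le\ell x$.

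- *A short run with both properties gives a valid plan.*

  Take $(\mathcal N,\delta),(S^1,1/\ell),\dots,(S^T,1/\ell)$ and multiply all durations by $\kappa=(1+2\delta)/(1-\delta)$. The counts before $S^t$ are at least $\kappa\bar x(t-1)/(1+\delta)$, so $I_{S^t}$ exceeds $1$ there. For large $T$, a short run uses $S^*$, so $S^*$ is certified too. At the end, $J_S>1$ for all $S\prec_cS^*$. By Lemma 3.1(a), appending a long enough step on $S^*$ makes the plan valid. It has $t_A\le\kappa(n_A/\ell+\delta)$ for $A\ne S^*$.

By Markov's inequality, the remaining runs have probability at most $\delta\sum_Ay_A+o(1)$. Assign them the plan $(\mathcal N,\gamma^{-2})$. Now take $\delta$ small and then one large $T$ in the sequence. At that horizon there are finitely many runs, so the plan is finitely supported. □

**Theorem 3.5.** On every regular instance, every admissible algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathcal B}{\ln T}\ge U,\qquad\liminf_{T\to\infty}\frac{\mathcal R}{\ln T}\ge V.$$

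**Proof:** Both measures charge a positive amount for every feasible $A\ne S^*$. If one of the lower limits is finite, pass to a subsequence that attains it and along which each $\mathbb E[n_A]/\ell$ converges. Apply Lemma 3.4 together with Proposition 3.2 or (4), and let $\epsilon\to0$. □

## 4 Non Strategic Version

The algorithm estimates $q$ from a short pilot, plans as though the estimate were correct, and tests the estimate while following the plan. We describe it for an arbitrary input cost vector $b$, since Section 5 runs it on bids. Performance is evaluated at $b=c$.

### 4.1 The PV-NS Algorithm

Set
$$m=\lceil\ell^{3/4}\rceil,\quad r=\ell^{-1/8},\quad K=\lceil\ell^{1/4}\rceil,\quad W=\lceil\ell^2\rceil,\quad W_0=\lfloor W/2^n\rfloor .$$
A *schedule* is a sequence of $W$ sets that begins with $m$ copies of $\mathcal N$ and changes value at most $K$ times. The collection $\Sigma$ of schedules has $|\Sigma|\le(2^nW)^{K+1}$. Put
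$$\beta=\ln(3TW|\Sigma|),\qquad\eta=e^{-2mr^2},\qquad\theta=2n(W|\Sigma|+1)e^{-mr^2/2}.$$
We have $\ln|\Sigma|=O(\ell^{1/4}\ln\ell)$ and $mr^2\ge\sqrt\ell$. Hence $\beta\sim\ell$, while $\eta$ and $\theta$ decay faster than any power of $1/\ell$. For all large $T$, therefore,
$$\begin{gathered}m\le W_0,\quad 2^n\le K,\quad\beta\le2\ell\le8W_0r^2,\quad 6nT\le e^{4Wr^2},\\
2^n(m+3W+\eta T)\le \frac T{2W},\qquad 2^{n+1}(m+3W)\theta\le1.\end{gathered}\tag{5}$$

An estimate $\hat q$ is *clear* if $\{u\in Q:\|u-\hat q\|\le3r\}$ is a nonempty subset of $\Theta$ on which $\mathcal F$ is constant. Denote that constant family by $\hat{\mathcal F}$ and its $\prec_b$-first member by $\hat S(b)$. Let
$$\underline{kl}_i(v)=\min\{kl(u,v):u\in[0,1],\ |u-\hat q_i|\le r\}.$$

**Definition 4.1 (Sound Schedule).** A sequence of sets containing each worker $i$ exactly $N_i$ times *settles* $S$ if $\sum_iN_i\,\underline{kl}_i(q_i')\ge\beta$ for every $q'\in\Theta$ such that $\mathcal F(q')$ and $\hat{\mathcal F}$ disagree on $S$. A schedule is *sound for $b$* if

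- each entry lies in $\hat{\mathcal F}$ and is settled by the preceding entries, and
- the whole schedule settles every $S\preceq_b\hat S(b)$.

A *planner* assigns to each clear $\hat q$ and each $b$ a distribution on the schedules sound for $b$.

The set $\mathcal N$ is always settled. Any $q'$ in the definition is more than $3r$ from $\hat q$, so $\underline{kl}_i(q_i')\ge8r^2$ for some $i$. By (5), $W_0$ copies of $\mathcal N$ settle every set. In particular, sound schedules exist.

Schedules occupy rounds $m+1,\dots,m+W$. A schedule *passes at position* $s\ge m$ if every worker $i$ has success rate within $r$ of $\hat q_i$ over those of its first $s$ entries that contain $i$. Otherwise it *fails* there. This is a property of $\rho$, defined whether or not the schedule is used.

> **Algorithm 1: PV-NS.** If (5) fails, start at Step 4.
>
> 1. *Pilot.* Select $\mathcal N$ for $m$ rounds, and let $\hat q$ be the success rates. If $\hat q$ is not clear, go to Step 4.
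> 2. *Schedule ($W$ rounds).* Draw a schedule from the planner and follow it. If it fails at some position, raise an *alarm* and select $\mathcal N$ from the next round to the end of Step 3.
> 3. *Spot check ($2W$ rounds).* In advance, draw $m$ of these rounds independently and uniformly. If there is no alarm, select $\mathcal N$ in the drawn rounds and $\hat S(b)$ in the others.
>    - The check *succeeds* if the success rates over the $m$ draws are within $r$ of $\hat q$.
>    - The window is *close* if the success rates of all workers over all $2W$ rounds are within $2r$ of $\hat q$. This is observed after an alarm.
>    - If the check succeeds, and either there was no alarm or the window is close, *commit* to $\hat S(b)$ for all remaining rounds. Otherwise go to Step 4.
> 4. *Recovery.* Select $\mathcal N$ repeatedly. After $s$ rounds of this step, form the box of radius $\sqrt{\ln(6nT^2)/(2s)}$ around their success rates. Stop when the box meets $Q$ and $\mathcal F$ is constant on the intersection, and let $\tilde{\mathcal F}$ be that family together with $\mathcal N$. If this has not happened by round $\lfloor T/2\rfloor$, stop with $\tilde{\mathcal F}=\{\mathcal N\}$. Thereafter select the $\prec_b$-first member $\tilde S(b)$ of $\tilde{\mathcal F}$.

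The round at which Step 4 would start depends only on the pilot. Its stopping round $\tau$ and the family $\tilde{\mathcal F}$ are therefore functions of $\rho$ alone, defined even when the step is not reached. The *cautious variant* of PV-NS raises the alarm at the very start of Step 2. For separated $q$, put
$$s_0=\lfloor2\gamma^{-2}\ln(6nT^2)\rfloor+1 .$$

**Theorem 4.1.** For every $q\in\Theta$, there is a set $\mathcal E$ of realizations with probability at least $1-1/T$ on which the following hold for both variants, all $b$ and all coin tosses.

(a) Every selected set is feasible, and $\tilde{\mathcal F}\subseteq\mathcal F(q)$.

(b) If Step 3 commits, then $\hat S(b)$ is the optimal set for $(q,b)$.

(c) If $q$ is separated and $s_0\le T/8$, Step 4 explores for at most $s_0$ rounds and $\tilde{\mathcal F}=\mathcal F(q)$.

**Proof:** We exclude three events, each of probability at most $1/(3T)$. The first two are needed only when (5) holds.

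- Some schedule passes at a position where its counts satisfy $\sum_iN_i\underline{kl}_i(q_i)\ge\beta$. Condition on the pilot. For a fixed schedule and position, independence and the Chernoff bound give passing probability at most $\exp(-\sum_iN_i\underline{kl}_i(q_i))$. The union has probability at most $W|\Sigma|e^{-\beta}$.
- The success rates over the whole window of Step 3 are more than $r$ from $q$. By Hoeffding's inequality, this has probability at most $2ne^{-4Wr^2}$.
- Some box in Step 4 misses $q$. This has probability at most $2nT/(6nT^2)$.

Let $\mathcal E$ be the complement. If a prefix passes and settles $S$, then $\mathcal F(q)$ and $\hat{\mathcal F}$ agree on $S$, since otherwise $q$ would be one of the profiles $q'$ in Definition 4.1. By soundness, all sets used before an alarm are feasible, and a commitment without an alarm is correct.

A commitment after an alarm requires a close window. Then $\|q-\hat q\|\le3r$, so $\hat{\mathcal F}=\mathcal F(q)$.

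Finally, the recovery boxes contain $q$, which gives $\tilde{\mathcal F}\subseteq\mathcal F(q)$. After $s_0$ rounds their diameter is less than $\gamma$. At most $T/4$ rounds precede Step 4, so the deadline does not intervene when $s_0\le T/8$. □

### 4.2 Regret Analysis of PV-NS

Both $\mathcal B$ and $\mathcal R$ have the form $\mathcal L=\mathbb E\sum_tw(S^t)$, with $0\le w\le\bar w$ and $w(S^*)=0$. Call $\hat q$ *accurate* if $\|\hat q-q\|\le r/2$. An accurate, clear estimate has $\hat{\mathcal F}=\mathcal F(q)$, and every accurate estimate is clear once $4r\le\gamma$. Let $\Lambda$ be the largest expected loss of the planner's schedule over accurate, clear estimates, or zero if there are none.

**Lemma 4.2.** If (5) holds and $s_0\le T/8$, then
$$\mathcal L\le\Lambda+\bar w(2m+2+\xi s_0),$$
where $\xi$ is the probability of reaching Step 4. On every instance $\xi\to0$, so $\mathcal L\le\Lambda+o(\ell)$.

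**Proof:** Call $\rho$ *typical* if $\hat q$ is accurate and, for every schedule and every position $s\ge m$, the success rates are within $r/2$ of $q$. By Hoeffding's inequality, $\rho$ is atypical with probability at most $\theta$.

On a typical realization no schedule fails, so Steps 1–3 lose at most $\Lambda+2m\bar w$ in expectation. Atypical realizations contribute at most $\theta(m+3W)\bar w\le\bar w$ in these steps. On $\mathcal E$, the only later loss comes from at most $s_0$ recovery rounds. The complement of $\mathcal E$ contributes at most $\bar w$.

For large $T$, a typical realization reaches Step 4 only if the spot check does not succeed. Then the window rates are more than $r/4$ from $q$, or the sampled rates are more than $r/4$ from the window rates. Hence $\xi\le\theta+4ne^{-mr^2/8}\to0$. □

**Lemma 4.3.** Fix a valid plan and $\epsilon>0$. Take $m$ copies of $\mathcal N$, then $\lceil(1+\epsilon)t_j\ell\rceil$ copies of each $S_j$ in order, and pad with $S^*$ to length $W$. For all large $T$ and every accurate $\hat q$, this schedule is sound for $c$. It settles all $S\preceq_cS^*$ before the padding.

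**Proof:** The part before the padding has length $O(\ell)$ and a bounded number of changes, so we obtain a schedule. It suffices to show, for each fixed pair with $I_S(x)\ge1$, that counts of at least $(1+\epsilon)\ell x$ settle $S$ for large $T$.

Suppose not. Along a sequence of horizons, there are then $u^T\to q$ and $q^T\in\Theta$ flipping $S$ such that
$$\sum_ix_i\,kl(u_i^T,q_i^T)<\frac{\beta}{(1+\epsilon)\ell}.$$
Pass to a subsequence with $q^T\to q'$. Joint lower semicontinuity of $kl$ gives $D_x(q')\le1/(1+\epsilon)$. Since $D_x$ is continuous as an extended valued function, $D_x(q^T)<1$ eventually. This contradicts $I_S(x)\ge1$. □

**Theorem 4.4.** With the planner that chooses a cheapest sound schedule, PV-NS is admissible and has $\mathcal R\le(V+o(1))\ln T$ on every instance. Equality holds on regular instances.

**Proof:** For an accurate, clear estimate, the regret of a sound schedule is its cost minus $WC(S^*)$. Applying Lemma 4.3 to nearly optimal plans gives $\Lambda\le(V+o(1))\ell$. Now use Theorem 4.1, Lemma 4.2 and Theorem 3.5. □

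## 5 Strategic Version

### 5.1 The Model

Each worker submits one bid $b_i\in[0,1]$ before the first round. The worker's utility is the payment received minus $c_iN_i(T)$.

**Definition 5.1 (Ex-Post Incentive Compatibility and Individual Rationality).** A mechanism is *ex-post incentive compatible* if, for every $\rho$ and all other bids, bidding $c_i$ maximizes the expected utility of worker $i$. The expectation is over the mechanism's coins only. It is *ex-post individually rational* if a truthful worker's utility is never negative.

These are the guarantees that CCB-S obtains through [2].

**Definition 5.2 (Monotone Planner).** A planner is *monotone* if, for every clear $\hat q$, an increase of $b_i$ that leaves $\hat S(b)$ unchanged does not increase the expected number of schedule entries containing $i$.

We use the following fact repeatedly. As $b_i$ increases, the $\prec_b$-first member of a fixed family changes at most once, from a set containing $i$ to one without $i$. This holds because the order among the sets containing $i$, and among those without $i$, does not change.

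### 5.2 The PV-S Algorithm

A monotone planner does not by itself make PV-NS monotone. Different bids expose different entries of $\rho$, and so may trigger different alarms. We correct this with an audit, which observes enough of $\rho$ to work out what PV-NS would have done for every bid.

Fix $\rho$, and put $p=1/W$ and $H=T-\tau\ge T/2$. The following vectors have one coordinate for each set $S$, and $e_S$ is the corresponding unit vector.

Let $Y_S(b)$ be the expected number of rounds in which PV-NS selects $S$. Call $\rho$ *calm* if Steps 2 and 3 are skipped or no schedule fails at any position. For calm $\rho$, put $Z(b)=Y(b)$. Otherwise, let $Z(b)$ be the vector of expected counts of the cautious variant. Define
$$z_S=\sup_b\big(Y_S(b)-Z_S(b)\big)^+,\qquad|z|=\sum_Sz_S,$$
$$pX(b)=(1-p)\big(Z(b)-Y(b)\big)+z+(pH-|z|)\,e_{\tilde S(b)}.\tag{6}$$
All these quantities depend only on the first $\tau$ columns of $\rho$. The vector $z$ does not depend on the bids.

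> **Algorithm 2: PV-S.**
>
> 1. With probability $1-p$, run PV-NS on $b$.
> 2. With probability $p$, *audit*. Select $\mathcal N$ through round $\tau$. Then draw a set from the distribution $X(b)/H$ and select it for the remaining $H$ rounds.
> 3. Pay worker $i$ the amount $b_i$ per assigned task. After an audit, also pay
> $$\frac1p\int_{b_i}^1\mathcal A_i(s,b_{-i};\rho)\,ds,$$
> where $\mathcal A_i(b;\rho)$ is the expected number of tasks that Steps 1 and 2 assign to $i$.

### 5.3 Analysis of PV-S

Call a vector valued function $Z(b)$ *monotone* if $\sum_{S\ni i}Z_S(b)$ is nonincreasing in $b_i$ for every $i$.

**Lemma 5.1.** Suppose the planner is monotone.

(a) For every $\rho$, the function $Z$ is monotone.

(b) For every $\rho$, we have $|z|\le pH$, and $X(b)/H$ is a probability distribution.

(c) If $q$ is separated, $s_0\le T/8$ and $\rho\in\mathcal E$, then $|z|\le2^n(m+3W)+s_0$.

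**Proof:** (a) Step 4 is monotone because $\tau$ and $\tilde{\mathcal F}$ do not depend on the bids. This covers the case in which Steps 2 and 3 are skipped. Otherwise, fix the spot check draws.

- The cautious variant selects $\mathcal N$ throughout Steps 1–3. Its choice between commitment and recovery does not depend on the bids, and both continuations are monotone.
- On a calm realization, PV-NS raises no alarm, so this choice again does not depend on the bids. It remains to consider Steps 2 and 3. If raising $b_i$ leaves $\hat S$ unchanged, use the monotonicity of the planner. If it changes $\hat S$, then $i$ leaves $\hat S$. The worker gains at most $W$ tasks in Step 2 and loses at least $2W-m\ge W$ in Step 3.

(b) For calm $\rho$ we have $z=0$. Otherwise, run the two variants with the same spot check draws. They leave Step 3 differently only if the check succeeds although the window is not close. In a window that is not close, some worker's rate is more than $2r$ from $\hat q_i$. A successful check then needs a sampling error of more than $r$ in a fixed direction. By Hoeffding's inequality over the draws, this has probability at most $\eta$, *for every fixed $\rho$*. Thus
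$$z_S\le m+3W+\eta T,$$
and (5) gives $|z|\le T/(2W)\le pH$.

The definition of $z$ now shows that (6) is nonnegative. Its coordinates sum to $pH$, because those of $Y$ and of $Z$ both sum to $T$.

(c) By Theorem 4.1, even when the variants leave Step 3 differently, they select the same set after at most $s_0$ further rounds. Hence $z_S\le m+3W+\eta s_0$. Finally, $2^n\eta\le1$ by (5). □

**Theorem 5.2.** With any monotone planner, PV-S is ex-post incentive compatible, ex-post individually rational and assured, at every horizon. On every instance, if (5) holds and $s_0\le T/8$, its loss exceeds that of PV-NS by at most
$$\bar w\,(6+s_0/W+2\theta s_0)=o(\ell).$$

**Proof:** By (6), the expected count vector of PV-S given $\rho$ is
$$(1-p)Y(b)+p\tau e_{\mathcal N}+pX(b)=(1-p)Z(b)+p\tau e_{\mathcal N}+z+(pH-|z|)e_{\tilde S(b)}.\tag{7}$$

- *Incentives.* On the right of (7), the first and last terms are monotone and the others are constant in $b$. Hence $\mathcal A_i$ is nonincreasing in $b_i$. The audit observes the first $\tau$ columns of $\rho$, so it can compute the bonus. Suppressing $b_{-i}$ and $\rho$, the expected utility of bidding $b_i$ is
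$$(b_i-c_i)\mathcal A_i(b_i)+\int_{b_i}^1\mathcal A_i(s)\,ds.$$
The utility of bidding $c_i$ exceeds this by $\int_{c_i}^{b_i}(\mathcal A_i(s)-\mathcal A_i(b_i))\,ds\ge0$. A truthful worker is always reimbursed and the bonus is nonnegative, which gives individual rationality.

- *Assurance.* If $X_S(b)>0$, then $Z_S(b)>0$, or $Y_S(b')>0$ for some $b'$, or $S=\tilde S(b)$. On $\mathcal E$ all these sets are feasible, because Theorem 4.1 holds for all bids simultaneously.

- *Loss.* On $\mathcal E$, the last term of (7) has no loss, and the second loses at most $\bar w(4+s_0/W)$. For calm $\rho$, we have $Z=Y$ and $z=0$. Typical realizations are calm, so the others have probability at most $\theta$. For those in $\mathcal E$, the loss of $Z$ is at most $\bar w(m+3W+s_0)$. By Lemma 5.1(c) and (5), their first and third terms contribute at most $\bar w(1+2\theta s_0)$ in expectation. The complement of $\mathcal E$ contributes at most $\bar w$. □

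#### Regret Analysis

The *full-pool planner* chooses $k$ copies of $\mathcal N$ followed by $W-k$ copies of $\hat S(b)$, where $k\ge m$ is the least value that makes the schedule sound for $b$. The copies of $\hat S(b)$ count as evidence against cheaper sets.

**Theorem 5.3 (Main Theorem).** With the full-pool planner, PV-S is ex-post incentive compatible, ex-post individually rational and admissible. Moreover:

(a) On every instance, with $U\le1/(2\gamma^2)$ given by (2),
$$\mathcal B\le(U+o(1))\ln T,\qquad\mathcal R\le U\big(C(\mathcal N)-C(S^*)\big)\ln T+o(\ln T).$$

(b) On every regular instance, $\mathcal B/\ln T\to U$. No admissible algorithm has a smaller lower limit, even if it knows the costs.

(c) For an absolute constant $a_0$, we have $\mathcal B\le a_0\gamma^{-2}\ln(2nT)$ on every instance and at every horizon.

**Proof:** We first check that the planner is monotone. Raise $b_i$ while keeping $\hat S$ fixed. If $i\in\hat S$, all $W$ entries contain $i$. If $i\notin\hat S$, exactly $k$ entries do. In that case the family $\{S:S\preceq_b\hat S\}$ can only shrink, so $k$ cannot increase. Hence Theorem 5.2 applies.

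(a) Proposition 3.2 and Lemma 4.3 give $k\le(U+o(1))\ell$, uniformly over accurate estimates. Apply Lemma 4.2 and Theorem 5.2 to each of the two losses. This also proves consistency.

(b) Combine (a) with Theorem 3.5.

(c) If $s_0>T/8$, then $\mathcal B\le T<8s_0$, so assume $s_0\le T/8$. If (5) fails, both branches of PV-S allocate as Step 4 does, and $\mathcal B\le s_0+1$.

If (5) holds, let $\hat q$ be accurate and clear, and let $q'$ flip some set. The distance $d=\|q'-\hat q\|$ satisfies $d>3r$ and $\gamma\le d+r/2\le7d/6$. Hence $d-r\ge2d/3\ge\gamma/2$. By Pinsker's inequality, $\lceil2\beta/\gamma^2\rceil$ copies of $\mathcal N$ settle every set, so $\Lambda\le m+\lceil4\ell/\gamma^2\rceil$. The explicit bounds in Lemma 4.2 and Theorem 5.2 complete the proof. □

## 6 Practical Aspects and the Cost of Truthfulness

### 6.1 An Illustrative Example

In the minimum knapsack example of [11], a set is feasible when $\sum_{i\in S}(2q_i-1)$ exceeds a threshold $M$. Let $\delta_S=|\sum_{i\in S}(2q_i-1)-M|$. By the Pinsker and Cauchy–Schwarz inequalities, reaching the threshold by moving $k$ qualities takes total divergence at least $\delta_S^2/(2k)$. Hence
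$$U\le2\max\Big\{\frac{|S^*|}{\delta_{S^*}^2},\ \max_{S\prec_cS^*}\frac{|S\setminus S^*|}{\delta_S^2}\Big\}.$$
On the other hand, shifting each member of a nonempty set $S$ by $\delta_S/(2|S|)$ reaches the threshold. Whenever this shift stays in $Q$, the coefficient in (1) is at least $8|S|^2/\delta_S^2$.

Thus the dependence on the size of the set drops from quadratic to linear. Sets costlier than $S^*$ and proper subsets of $S^*$ drop out entirely. If the margin of one of them tends to zero while the other margins stay bounded below, then (1) diverges and $U$ remains bounded.

### 6.2 Truthfulness Can Increase the Cost Regret

The full-pool planner minimizes the number of non-optimal rounds, but those rounds are expensive. One may ask whether a truthful mechanism can also attain $V$. In general it cannot, even if truthfulness is required only in expectation over both $\rho$ and the coins. This weaker requirement still makes $\mathbb E N_i(T)$ nonincreasing in $c_i$, as one sees by adding the incentive inequalities for two costs.

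**Theorem 6.1.** For every odd $n\ge7$, there are error functions and finitely many regular instances with $V>0$ such that every admissible mechanism that is truthful in expectation satisfies, on one of them,
$$\limsup_{T\to\infty}\frac{\mathcal R}{\ln T}\ge\frac{n-3}6\,V .$$

The averaging argument below is of the kind used for universal covering problems [12].

**Proof:** Write $n=2k+1$, and name the workers $0,1,\dots,k,1',\dots,k'$. Let $\alpha=1/4$, let all qualities be $2/3$, and put $d=kl(2/3,3/4)$.

- *Error functions.* Set $f_S\equiv0$ for $\{0\}$, for $\mathcal N$, and for each $\{0,i,i'\}$. For $i\ne j$, let
$$S_{ij}=\big(\{1,\dots,k\}\setminus\{i,j\}\big)\cup\{i',j'\},\qquad f_{S_{ij}}(q)=1-\min\{q_{i'},q_{j'}\}.$$
Set $f_S\equiv1$ for all other sets. These functions are monotone and $1$-Lipschitz. Only the sets $S_{ij}$ can be flipped, and $I_{S_{ij}}(x)=d(x_{i'}+x_{j'})$. A feasible set contains $i$ exactly when it contains $i'$.

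- *Costs.* Measure costs in units of $1/(2k+1)$. Worker $0$ costs $2k+1$. In the profile $c^i$, worker $i$ costs $4$. In the profile $c^{ij}$, workers $i$ and $j$ both cost $4$. All remaining costs are $2$. In every case $S^*=\{0\}$ and the instance is regular. A set $S_{ij}$ is cheaper than $S^*$ exactly when it has no worker of cost $4$.

- *Plans.* At $c^i$, the cheaper sets that can be flipped are the $S_{ij}$ with $j\ne i$. The plan $(\{0,i,i'\},1/d)$ is valid, so $0<V\le6/d$. At $c^{ij}$, the set $S_{ij}$ is cheaper than $S^*$. So every valid plan has $x_i+x_j=x_{i'}+x_{j'}\ge1/d$, and $V>0$.

We may assume that $\mathcal R=O(\ell)$ at all these profiles, since otherwise we are done. Pass to a common subsequence as in Lemma 3.4, and let $u_j(c)=\lim\mathbb E N_j(T)/\ell$ for $j\ne0$. That lemma gives $u_i(c^{ij})+u_j(c^{ij})\ge1/d$. Truthfulness gives $u_j(c^i)\ge u_j(c^{ij})$. Therefore
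$$\sum_i\sum_{j\ne i}u_j(c^i)\ge\binom k2\frac1d .$$
For some $i$, the inner sum is at least $(k-1)/(2d)$. Each feasible selection of $j$ adds the cost $4$ of the pair $j,j'$, and there is at most one infeasible round in expectation. The regret coefficient at $c^i$ is thus at least $2(k-1)/d\ge(k-1)V/3$. □

The loss can nevertheless be bounded in terms of $n$ alone. We use optimization over a fixed range, as in [16].

**Proposition 6.2.** There is a monotone planner for which PV-S has $\mathcal R\le(2^nV+o(1))\ln T$ on every instance.

**Proof:** A *piece* is a sequence of $W_0$ members of $\hat{\mathcal F}$ that begins with $m$ copies of $\mathcal N$, changes at most $\lfloor K/2^n\rfloor-1$ times, and has each entry settled by the earlier ones. For each $S$, let $\pi_S$ be a piece of least cost under $b$ among those that settle $S$. This range is nonempty and does not depend on $b$. Comparing optimality at two bids shows that the number $N_i(\pi_S)$ of entries containing $i$ is nonincreasing in $b_i$.

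Concatenate the $\pi_S$ for $S\preceq_b\hat S$, and pad with $\hat S$. The result is a sound schedule, in which worker $i$ appears
$$W\mathbf 1_{\hat S}(i)+\sum_{S\preceq_b\hat S}\big(N_i(\pi_S)-W_0\mathbf 1_{\hat S}(i)\big)$$
times. Raise $b_i$ with $\hat S$ fixed, so that no summand increases. If $i\notin\hat S$, the summands are nonnegative and can only be removed. If $i\in\hat S$, they are nonpositive and can only be added. The planner is therefore monotone.

For accurate estimates, apply Lemma 4.3 to a nearly optimal plan and keep the first $W_0$ entries. This gives a piece that settles every $S\preceq_cS^*$. Hence each of the at most $2^n$ pieces used has regret at most $(V+o(1))\ell$. Apply Lemma 4.2 and Theorem 5.2. □

### 6.3 An Optimal Mechanism for Finite Cost Spaces

Theorem 6.1 shows that regret at one cost profile must be traded against regret at another. For finite cost spaces, we can make this trade optimally. Let $\Gamma=\prod_i\Gamma_i\subset[0,1]^n$ be finite, with weights $\nu(c)>0$. Bids are first rounded to a nearest point of $\Gamma_i$, which preserves monotonicity.

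The *weighted planner* chooses, for each $b\in\Gamma$, a distribution on the schedules sound for $b$. It minimizes the $\nu$-weighted expected schedule cost, subject to the inequalities of Definition 5.2. This is a finite linear program. It is feasible because the schedule that always selects $\mathcal N$ is sound for every $b$.

**Theorem 6.3.** Let $q$ be any profile such that $(q,c)$ is regular for all $c\in\Gamma$. Let $\mathcal R'$ be the regret of any mechanism that is admissible and truthful in expectation on $\Gamma$. Then PV-S with the weighted planner satisfies
$$\limsup_{T\to\infty}\sum_{c\in\Gamma}\nu(c)\frac{\mathcal R(q,c)}{\ln T}\ \le\ \liminf_{T\to\infty}\sum_{c\in\Gamma}\nu(c)\frac{\mathcal R'(q,c)}{\ln T}.$$

**Proof:** Assume the right side is finite. Pass to a subsequence that attains it and along which the competing mechanism has $\mathbb E[n_A]/\ell\to y_A(c)$ for all $c$ and all feasible $A\ne S^*(c)$. Sums over $A$ below range over these sets. There is at most one infeasible round in expectation, so
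$$\mathbb E N_i(T)=T\mathbf 1_{S^*}(i)+\ell\,u_i(c)+o(\ell),\qquad u_i(c)=\sum_Ay_A(c)\big(\mathbf 1_A(i)-\mathbf 1_{S^*}(i)\big).$$
By truthfulness, $u_i$ is nonincreasing in $c_i$ as long as $S^*$ is unchanged.

Fix $\epsilon\in(0,1)$ and put $\epsilon'=\epsilon(1+2\gamma^{-2})$. For every large $T$ and accurate $\hat q$, we construct a feasible solution of the linear program. At each $c$, it mixes two kinds of schedule.

- With probability $1-\epsilon$, use a random sound schedule with at most $(y_A(c)+\epsilon)\ell$ expected copies of each $A$. One exists by Lemmas 3.4 and 4.3.
- With probability $\epsilon$, begin with $\lceil\ell/\gamma^2\rceil$ copies of $\mathcal N$. These settle every set, since $2(\gamma-3r/2)^2\ell/\gamma^2\ge\beta$ for large $T$. Continue with one block of each $A$, and pad with $S^*$.

Without the blocks, the expected count of each $A$ is at most $(y_A(c)+\epsilon')\ell$. Choose the block lengths, randomizing between adjacent integers, to make it exactly this value. The lengths are $O(\ell/\epsilon)$, so the blocks fit in a schedule.

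Worker $i$ now appears in
$$W\mathbf 1_{S^*}(i)+\ell\,u_i(c)+\epsilon'\ell\sum_A\big(\mathbf 1_A(i)-\mathbf 1_{S^*}(i)\big)$$
entries in expectation. The first and last terms depend on $c$ only through $S^*$, so the monotonicity constraints hold.

The weighted regret of this solution, divided by $\ell$, is the right side of the theorem plus $O(\epsilon)$. The weighted planner does at least as well for each accurate estimate. The pilot does not depend on $c$, so the proof of Lemma 4.2 applies to the weighted sum. Use Theorem 5.2 and let $\epsilon\to0$. □

## 7 Summary and Future Work

We determined the optimal number of non-optimal rounds in the AAB framework on every regular instance, including the leading constant, and attained it with an ex-post incentive compatible mechanism. We also determined the optimal cost regret for known costs, and the optimal average cost regret for private costs in a finite space.

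Several questions remain. We have not closed the gap between $\Omega(n)$ and $2^n$ for the worst-case price of truthfulness in cost regret. The sharp constants are asymptotic, and (5) requires very large horizons; at smaller ones, Theorem 5.3(c) only matches (1) up to a constant. Our planners and the audit are not computationally efficient. Finally, our lower bounds concern assurance on all tasks at once, and the optimal constants under a per-task requirement may be smaller.
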